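# Simultaneous Estimation of Independent Mean Vectors with Unknown Covariance Matrices When Some Populations Are Not Normal

Claude

*Autonomous unpublished manuscript*

The mean vectors of $k$ independent populations, of dimensions $p_1,\dots,p_k$ and with unknown covariance matrices, are estimated under the sum of the invariant quadratic losses. At most $b$ of the populations may be non-normal, and it is not known which. Put $\kappa=2k+1$ if every $p_i\ge3$, and $\kappa=\sum\min(p_i,2)$ otherwise. If $\kappa\le2b+2$, the sample means are shown to be admissible, even when the non-normal populations are log-concave and arbitrarily close to normal. If $\kappa\ge2b+3$ and the $i$th sample has size at least $16p_i+4$, a dominating estimator is constructed, under known moment and density bounds on the standardized populations which cover all log-concave laws. For univariate populations the threshold is thus $k=2b+3$. The estimators of Krishnamoorthy and Sarkar lose their dominance already at $b=1$, however large $k$ is.

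## 1. INTRODUCTION

Suppose that $k$ independent random samples are available. The $i$th sample $X_{i1},\dots,X_{iN_i}$ comes from a law $P_i$ on $\mathbb R^{p_i}$ with unknown mean $\mu_i$ and unknown positive definite covariance matrix $\Sigma_i$. Let $\bar X_i$ be its mean and $S_i$ its matrix of centered sums of squares and products. We estimate $\mu=(\mu_1,\dots,\mu_k)$ under the loss

$$L(P,\hat\mu)=\sum_{i=1}^kN_i(\hat\mu_i-\mu_i)'\Sigma_i^{-1}(\hat\mu_i-\mu_i).\tag{1.1}$$

Whatever $P=(P_1,\dots,P_k)$ is, $\bar X=(\bar X_1,\dots,\bar X_k)$ has risk $p=\sum p_i$.

For one normal population with $N_1>p_1\ge3$, James and Stein [9] and Baranchik [1] found estimators dominating $\bar X$. Berger and Bock [2] combined univariate normal populations with unknown variances, and Chételat and Wells [7] treated a singular $S_1$. Krishnamoorthy and Sarkar [10] allowed any number of normal populations of different dimensions. With $F_i=N_i\bar X_i'S_i^{-1}\bar X_i$, they showed that

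$$\hat\mu_\phi=\Big\{1-\phi(F_1,\dots,F_k)\Big/\sum_iF_i\Big\}\bar X\tag{1.2}$$

dominates $\bar X$ when $p\ge3$ and $\phi$ is positive, differentiable, nondecreasing and small enough. They doubted that this would survive outliers, and left the question of robustness aside.

Much is known about shrinkage without normality. Brown [5] treated location families, and Shinozaki [14] treated independent coordinates with known low-order moments. An unknown scale can be handled under spherical symmetry (see Brandwein and Strawderman [4]) or sign invariance (Xu [18]). Fathi et al. [8] dispense with symmetry by using information about the covariance or a Stein kernel. Ullah et al. [16] studied the effect of skewness on Stein rules through asymptotic expansions. In the other direction, averages are admissible in nonparametric models that contain the discrete distributions (Meeden et al. [12]).

The many-population setting of [10] raises a question which, to our knowledge, has not been considered. If normality fails in some of the populations, and we do not know which, how many failures can the Stein effect withstand? For a class $\mathcal C$ of laws and $0\le b\le k$, let $\mathcal P_b(\mathcal C)$ be the set of $P$ for which each $P_i$ is normal or in $\mathcal C$, and at most $b$ of the $P_i$ are non-normal. We use two classes.

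* $\mathcal L_\epsilon$ consists of the log-concave laws within total variation distance $\epsilon$ of some normal law.
* $\mathcal M_M$ consists of the absolutely continuous laws on $\mathbb R^d$ for which $\varepsilon=\Sigma^{-1/2}(X-\mu)$ satisfies $E|\varepsilon|^{d+5}\le M$, and $u'\varepsilon$ has density at most $M$ for every unit vector $u$.

Marginals of log-concave laws are log-concave, and standardized log-concave densities on the line are uniformly bounded and have uniformly exponential tails [11]. So for large $M$ the class $\mathcal M_M$ contains all log-concave laws of the dimensions $p_1,\dots,p_k$.

The answer depends on

$$\kappa=\min_{\emptyset\ne A\subset\{1,\dots,k\}}\Big\{\sum_{i\in A}p_i+2(k-|A|)\Big\}=\begin{cases}2k+1&\text{if all }p_i\ge3,\\ \sum_i\min(p_i,2)&\text{otherwise.}\end{cases}\tag{1.3}$$

Theorems 2.1 and 2.2 together show that, *if $\mathcal L_\epsilon\subset\mathcal C\subset\mathcal M_M$ and $N_i\ge16p_i+4$ for all $i$, then $\bar X$ is inadmissible in $\mathcal P_b(\mathcal C)$ if and only if $\kappa\ge2b+3$.* The admissibility half holds for all sample sizes. The condition reads as follows.

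| Dimensions | $\bar X$ is inadmissible exactly when |
|---|---|
| all $p_i=1$ | $k\ge2b+3$ |
| all $p_i=2$ | $k\ge b+2$ |
| all $p_i\ge3$ | $k\ge b+1$ |

For $b=0$ it is the familiar condition $p\ge3$. Our interest is in $1\le b<k$, where the labels are in doubt. With known labels, $b+3$ univariate populations would suffice, since one could shrink the normal ones only. With unknown labels, $2b+3$ are needed. Theorem 2.3 shows that the estimators (1.2) tolerate no non-normal population at all.

The informal reason is this. At distance $r$ from the origin the James–Stein gain has order $r^{-2}$. Skewness correlates $\bar X_i$ with $S_i$ and adds a term of order $r^{-1}$, of either sign. That term can be estimated and cancelled by adjusting the estimates of the other means, but the adjustment is $r$ times larger than the original shrinkage. One such round is needed for each non-normal population, and each round uses up two dimensions.

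## 2. MAIN RESULTS

Since the loss is convex, only nonrandomized estimators need be considered. Put $\langle g,g^*\rangle=\sum_iN_iE(g_i'\Sigma_i^{-1}g_i^*)$ and $\|g\|^2=\langle g,g\rangle$. The risk of $\hat\mu=\bar X-g$ satisfies

$$p-R(P,\hat\mu)=2\langle\bar X-\mu,g\rangle-\|g\|^2.\tag{2.1}$$

The letter $C$ denotes positive constants that may change from line to line.

We begin with two lemmas about a univariate sample of size $N$. For a law $Q$ with mean $\mu_Q$ and variance $\sigma_Q^2$, let $Q^N$ be the joint density of the sample. For a finite signed measure $\nu$ on such laws, define three functions of $x\in\mathbb R^N$:

$$m\nu=\int Q^N\,d\nu,\qquad h\nu=\int\frac N{\sigma_Q^2}\,Q^N\,d\nu,\qquad e\nu=\int\frac{N(\bar x-\mu_Q)}{\sigma_Q^2}\,Q^N\,d\nu.$$

Let $Q_t(x)\propto e^{tx}Q(x)$ have mean $\mu(t)$ and variance $\sigma^2(t)=d\mu(t)/dt$. Then $\partial_tQ_t^N=N(\bar x-\mu(t))Q_t^N$. Hence, if $\nu$ gives $Q_t$ the mass $\sigma^2(t)\,dt$ for $t_0<t<t_1$,

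$$e\nu=Q_{t_1}^N-Q_{t_0}^N.\tag{2.2}$$

The first lemma adapts the classical fact that a sample proportion is Bayes for the uniform prior under the invariant loss; see Olkin and Sobel [13].

**LEMMA 2.1.** *For any $\epsilon,\ell>0$ there is a finite measure $\nu$ on the univariate laws in $\mathcal L_\epsilon$ such that $e\nu=0$, while $m\nu$ and $h\nu$ are positive on $(-\ell,\ell)^N$.*

*Proof.* Take $Q(x)\propto(\ell^2-x^2)^\alpha$ on $(-\ell,\ell)$, with $\alpha\ge1$. Give $Q_t$ the mass $\sigma^2(t)\,dt$ for all real $t$. The total mass is $2\ell$. At each point of $(-\ell,\ell)^N$, $Q_t^N$ tends to zero exponentially as $t\to\pm\infty$. So $e\nu=0$ by (2.2).

The $Q_t$ are log-concave, and it remains to show that they are nearly normal. The function $\Psi=-\log Q$ satisfies

$$\Psi''=\alpha\{(\ell-x)^{-2}+(\ell+x)^{-2}\},\qquad|\Psi'''|\le2\alpha^{-1/2}(\Psi'')^{3/2}.$$

Thus $\tau=(\Psi'')^{-1/2}$ has Lipschitz constant $\alpha^{-1/2}$ and vanishes at $\pm\ell$. Center $Q_t$ at its mode and scale by the value of $\tau$ there. The resulting density is proportional to $e^{-U}$, where $U(0)=U'(0)=0$ and

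$$(1+|y|/\sqrt\alpha)^{-2}\le U''(y)\le(1-|y|/\sqrt\alpha)^{-2}.$$

The lower bound holds on the whole support, and the upper bound for $|y|<\sqrt\alpha$. Therefore $e^{-U(y)}\le(1+|y|)e^{-|y|}$, and $U(y)\to y^2/2$ as $\alpha\to\infty$, uniformly in $t$. By dominated convergence, all the $Q_t$ are in $\mathcal L_\epsilon$ when $\alpha$ is large. ∎

The second lemma shows that a small amount of non-normal prior mass cancels the function $e$ of a diffuse prior on normal laws. Put $\lambda_j=2^{-j}$. For a positive integer $r$, let $w$ give the law $N(a,\lambda_j^2)$ the mass $\lambda_je^{-|a|/r}da$, for $a\in\mathbb R$ and $j=0,\dots,r$.

**LEMMA 2.2.** *We have*

$$\int mw\le4r,\qquad|ew|\le mw/r,\qquad hw\ge mw.\tag{2.3}$$

*Further, for any $\epsilon>0$ there is a signed measure $c=c^+-\vartheta w$ such that*

$$\int\frac{(mc)^2}{mw}\le\frac Cr,\qquad\int\frac{\{e(w+c)\}^2}{hw}\le Ce^{-r/4}.\tag{2.4}$$

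*Here $c^+$ is a finite nonnegative measure on $\mathcal L_\epsilon$, the function $\vartheta$ satisfies $0\le\vartheta\le Cr^{-1/2}$, and $C$ depends only on $N$ and $\epsilon$.*

*Proof.* Let $G_{a,\lambda}$ be the $N(a,\lambda^2)$ density, and write $G_t=G_{t,1}$. Put

$$H_j=\int e^{-|a|/r}G^N_{a,\lambda_j}\,da,\qquad H_j^*=\frac1r\int\operatorname{sgn}(a)\,e^{-|a|/r}G^N_{a,\lambda_j}\,da.$$

Then $\int H_j=2r$ and $|H_j^*|\le H_j/r$. Also, with sums over $0\le j\le r$,

$$mw=\sum\lambda_jH_j,\qquad hw=N\sum\lambda_j^{-1}H_j,\qquad ew=\sum\lambda_jH_j^*,$$

the last by integration by parts. This gives (2.3).

*Step 1: a family of contaminated normals.* Tilting $(1-s)G_0+sG_{0,1/2}$ by $e^{tx}$ gives

$$Q_{s,t}(x)=G_t(x)\,\frac{1-s+2se^{-3x^2/2}}{1-s+se^{-3t^2/8}}=(1-s_t)G_t(x)+s_tG_{t/4,1/2}(x),\tag{2.5}$$

where $s_t=se^{-3t^2/8}/(1-s+se^{-3t^2/8})\le s$. The logarithm of the numerator in (2.5) has second derivative $O(s)$, uniformly in $x$. So there is $s_0\in(0,\frac12)$ such that $Q_{s,t}\in\mathcal L_\epsilon$ for all $s\le s_0$ and all $t$. The variance is

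$$\sigma_s^2(t)=1-\tfrac34s_t+\tfrac9{16}t^2s_t(1-s_t).$$

Write $\|f\|_t^2=\int f^2/G_t^N$. Since $\int2e^{-3x^2/2}G_t(x)\,dx=e^{-3t^2/8}$, the chi-squared divergence of $Q_{s,t}$ from $G_t$ is at most $Ce^{-3t^2/8}$. The same is then true of the $N$-fold products. Hence

$$\|Q_{s,t}^N-G_t^N\|_t+\|\sigma_s^2(t)Q_{s,t}^N-G_t^N\|_t\le Ce^{-t^2/8}.\tag{2.6}$$

*Step 2: halving the scale.* Fix distinct $s_{(1)},\dots,s_{(N)}$ in $(0,s_0]$, and real numbers $z_l$ with $\sum_lz_ls_{(l)}^j=1$ for $j=1,\dots,N$. The function $Q_{s,0}^N-G_0^N$ is a polynomial in $s$ of degree at most $N$ with no constant term. Therefore

$$\sum_lz_l\big(Q^N_{s_{(l)},0}-G_0^N\big)=G^N_{0,1/2}-G_0^N.$$

Let $t_l=-\sqrt r$ if $z_l\ge0$, and $t_l=\sqrt r$ otherwise. Let $I_l$ be the interval between $0$ and $t_l$. With $[Q]$ denoting unit mass at the law $Q$, define

$$\gamma=\sum_l|z_l|\int_{I_l}\Big\{\sigma^2_{s_{(l)}}(t)\,[Q_{s_{(l)},t}]-[G_t]\Big\}\,dt.$$

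Only normal laws receive negative mass. By (2.2),

$$e\gamma=G^N_{0,1/2}-G_0^N-\eta,\qquad\eta=\sum_lz_l\big(Q^N_{s_{(l)},t_l}-G^N_{t_l}\big).\tag{2.7}$$

*Step 3: the measure $c$.* Let $\gamma_{a,j}$ be obtained from $\gamma$ by transforming each law by $x\mapsto a+\operatorname{sgn}(a)\lambda_jx$. For a function $f$ on $\mathbb R^N$, let

$$f_{a,j}(x)=\lambda_j^{-N}f\big(\operatorname{sgn}(a)(x-a\mathbf 1)/\lambda_j\big).$$

Then $m\gamma_{a,j}=(m\gamma)_{a,j}$ and $e\gamma_{a,j}=\operatorname{sgn}(a)\lambda_j^{-1}(e\gamma)_{a,j}$. With $\beta_j=\lambda_0+\dots+\lambda_j<2$, put

$$c=\sum_{j=0}^{r-1}\frac{\beta_j\lambda_j}r\int e^{-|a|/r}\gamma_{a,j}\,da.$$

The negative terms of $\gamma$ have total mass at most $C\sqrt r$. In $\gamma_{a,j}$ they become normal laws of variance $\lambda_j^2$ with means within $\sqrt r$ of $a$. So the negative terms of $c$ form a measure $\vartheta w$ with $\vartheta\le Cr^{-1/2}$.

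By (2.7), the main term of $ec$ is $\sum_{j<r}\beta_j(H_{j+1}^*-H_j^*)$. Summation by parts turns this into $\beta_rH_r^*-ew$. Thus

$$e(w+c)=\beta_rH_r^*-\sum_{j<r}\frac{\beta_j}r\int\operatorname{sgn}(a)\,e^{-|a|/r}\eta_{a,j}\,da.\tag{2.8}$$

*Step 4: the bounds.* Put $K_jf=r^{-1}\int e^{-|a|/r}|f|_{a,j}\,da$. For $|t|\le\sqrt r$ we have $\int e^{-|a|/r}(G_t^N)_{a,j}\,da\le CH_j$. The Cauchy–Schwarz inequality gives

$$(K_jf)^2\le Cr^{-2}H_j\int e^{-|a|/r}(f^2/G_t^N)_{a,j}\,da,$$

and so

$$\int(K_jf)^2/H_j\le Cr^{-1}\|f\|_t^2.\tag{2.9}$$

Now use (2.6), (2.9), the bound $mw\ge\lambda_jH_j$ and Minkowski's inequality. They give

$$\Big(\int\frac{(mc)^2}{mw}\Big)^{1/2}\le Cr^{-1/2}\sum_j\lambda_j^{1/2}\int e^{-t^2/8}\,dt\le Cr^{-1/2}.$$

In the same way, (2.8) and $hw\ge\lambda_j^{-1}H_j$ give

$$\Big(\int\frac{\{e(w+c)\}^2}{hw}\Big)^{1/2}\le C\lambda_r^{1/2}+C\sum_j\lambda_j^{1/2}e^{-r/8}\le Ce^{-r/8}.\qquad∎$$

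The next proof uses Blyth's method [3], with a limiting argument of the kind used by Brown and Hwang [6]. The new element is the prior (2.10), a product truncated according to the number of non-normal factors.

**THEOREM 2.1.** *Let $\kappa\le2b+2$ and $\epsilon>0$, and let the sample sizes be arbitrary. If $R(P,\hat\mu)\le p$ for all $P\in\mathcal P_b(\mathcal L_\epsilon)$, then $\hat\mu=\bar X$ Lebesgue almost everywhere. In particular, $\bar X$ is admissible in this model.*

*Proof.* We use only populations with independent coordinates. The data then consist of $p$ independent univariate samples, indexed by $l$, and the loss is the sum of the $p$ univariate losses. Apply both lemmas to each of these samples with $\epsilon/p$ in place of $\epsilon$, so that products of the laws obtained lie in $\mathcal L_\epsilon$. Fix $\ell$. Constants may depend on $\ell$ but not on $r$.

Suppose first that $b<k$. By (1.3), the set $A=\{i:p_i\le2\}$ is not empty. Let $\mathcal A$ be the set of its $q=\sum_{i\in A}p_i$ coordinates, and put $b'=b-(k-|A|)$. Since $\kappa=q+2(k-|A|)$, we have

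$$1\le q\le2b'+2,\qquad b'\ge0.$$

Define

$$\pi=\bigotimes_{l\notin\mathcal A}\nu_l\otimes\sum_{B\subset\mathcal A,\ |B|\le b'}\ \bigotimes_{l\in B}c_l\otimes\bigotimes_{l\in\mathcal A\setminus B}w_l.\tag{2.10}$$

Each term is a finite signed measure on $\mathcal P_b(\mathcal L_\epsilon)$, because at most $b'+k-|A|=b$ populations are non-normal.

Substitute $c_l=c_l^+-\vartheta_lw_l$ and collect the terms in which $c_l^+$ occurs exactly for $l\in D$. The product of the $c_l^+$ over $D$ and the $w_l$ over $\mathcal A\setminus D$ then has the coefficient

$$\sum_{B\subset\mathcal A\setminus D,\ |B|\le b'-|D|}\ \prod_{l\in B}(-\vartheta_l)=1+O(r^{-1/2}).$$

Hence, for large $r$, $\pi$ is nonnegative and

$$\pi\ge\tfrac12\bigotimes_{l\notin\mathcal A}\nu_l\otimes\bigotimes_{l\in\mathcal A}w_l.$$

Let $\rho_l^r$ be the product of the functions $m\nu$ over the coordinates outside $\mathcal A$ and $mw$ over those in $\mathcal A$, with $m$ replaced by $h$ in coordinate $l$. Write $\hat\mu=\bar X-g$. Then $\|g\|^2\le4p$ throughout the model, so (2.1) may be integrated with respect to $\pi$ and Fubini's theorem applies. The coordinates outside $\mathcal A$ contribute no linear term, since $e\nu=0$. We obtain

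$$\sum_l\int g_l^2\rho_l^r\le4\sum_{l\in\mathcal A}\int g_l(e_l'+e_l''),\tag{2.11}$$

with a finite left side, where

$$e_l'=ew_l\sum_{|B|=b'}\Pi_B,\qquad e_l''=e(w_l+c_l)\sum_{|B|<b'}\Pi_B.$$

Here $B$ ranges over subsets of $\mathcal A\setminus\{l\}$. The function $\Pi_B$ is the product of $mc$ over $B$, of $mw$ over the rest of $\mathcal A\setminus\{l\}$, and of $m\nu$ outside $\mathcal A$. By (2.3) and (2.4),

$$\int\frac{(e_l')^2}{\rho_l^r}\le Cr^{-1}\,r^{-b'}\,r^{q-1-b'}=Cr^{q-2b'-2}\le C,\qquad\int\frac{(e_l'')^2}{\rho_l^r}\le Cr^qe^{-r/4}.\tag{2.12}$$

The Cauchy–Schwarz inequality now shows that the left side of (2.11) is bounded in $r$. As $r$ increases, $\rho_l^r$ increases to a limit $\rho_l$, and therefore $\int g_l^2\rho_l<\infty$.

We claim that the right side of (2.11) tends to zero. For the terms in $e_l''$ this follows from (2.12). For those in $e_l'$, note that $\int|mc|\le C$ by (2.3) and (2.4). Also, the integral of $mw$ over a bounded set is bounded in $r$, and $|ew|\le mw/r$. So $e_l'\to0$ in $L^1$ of every bounded set. Let $E_K$ be the set of sample points $x$ with $|x|\le K$ and $|g(x)|\le K$. Then

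$$\Big|\int g_le_l'\Big|\le K\int_{E_K}|e_l'|+C\Big(\int_{E_K^c}g_l^2\rho_l\Big)^{1/2}.$$

Letting first $r$ and then $K$ tend to infinity proves the claim.

Consequently $\int g_l^2\rho_l=0$ for every $l$. The function $\rho_l$ is positive wherever the observations outside $\mathcal A$ lie in $(-\ell,\ell)$. Since $\ell$ is arbitrary, $g=0$ almost everywhere.

If $b=k$, take $\mathcal A$ empty and $\pi=\bigotimes_l\nu_l$. The right side of (2.11) is then zero, and the same conclusion follows. ∎

*Remark 2.1.* If $p\le2b+2$, one may take $\mathcal A$ to be the set of all coordinates and $b'=b$. Lemma 2.1 is then not needed, and by (2.5) every non-normal population used is a normal law with at most a fraction $\epsilon$ of contamination. So the theorem holds in this case for the gross-error model too. For example, with four univariate populations of which one may be slightly contaminated, no estimator improves on the sample means.

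We turn to the converse. Its proof needs, in each population, two statistics that have equal expectations under normality. One of them must be unbiased for the linear term in (2.1) whether or not the population is normal.

Consider one sample $X_1,\dots,X_N$ in $\mathbb R^d$, with $N\ge16d+4$. Select disjoint subsamples $I_1,I_2$ of size $2d$, a subsample $I_3$ of size $12d+2$, and two further observations $Y,Y^*$. For $a=1,2$, pair off the observations in $I_a$. Let $U_a$ be the $d\times d$ matrix whose columns are the differences within pairs, divided by $\sqrt2$. Fix $j_0\in I_3$ and put

$$D_a=\frac{\det(U_aU_a')}{d!},\qquad J=\frac{\operatorname{adj}(U_2U_2')}{d!},\qquad\chi=\Big(1+\sum_{j\in I_3}|X_j-X_{j_0}|^2\Big)^{-3d},$$

$$W=D_1D_2\chi,\qquad Z=2\sum_{j\in I_1}(X_j-Y^*)+\sum_{j\in I_3}(X_j-Y^*)+(Y-Y^*).$$

Here adj is the adjugate, equal to $1$ when $d=1$. Let $u(y)=(1+|y|^2)^{-(d+1)/2}$. For integers $n\ge0$, put

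$$u_n(y)=2^{-nd}u(2^{-n}y),\qquad v_n(y)=y\int_{2^n}^{2^{n+1}}\tau^{-d-1}u(y/\tau)\,d\tau.$$

The divergence of $y\,\tau^{-d-1}u(y/\tau)$ is $-\partial_\tau\{\tau^{-d}u(y/\tau)\}$, so $\operatorname{div}v_n=u_n-u_{n+1}$. Finally, define

$$V_n=Wv_n(Y),\qquad T_n=W\{u_n(Y)-u_{n+1}(Y)\},\qquad T_n^*=D_1\chi\,Z'Jv_n(Y),$$

and let $\omega_n=E\{Wu_n(Y)\}>0$. Thus $ET_n=\omega_n-\omega_{n+1}$.

**LEMMA 2.3.** *Let the population be normal or belong to $\mathcal M_M$. Then:*

(i) $E\{N(\bar X-\mu)'\Sigma^{-1}V_n\}=ET_n^*$;

(ii) *if the population is normal,* $ET_n^*=ET_n$;

(iii) *with $C$ depending only on $d$ and $M$,*

$$ET_n^2\le C2^{-dn}\omega_n,\qquad E(V_n'\Sigma^{-1}V_n)+E(T_n^*)^2\le C2^{(2-d)n}\omega_n.$$

*Proof.* Enlarging $M$, we may assume that $\mathcal M_M$ contains the normal laws. The columns of $\Sigma^{-1/2}U_a$ are independent, with mean zero and covariance matrix $I$. Expanding the determinant and the cofactors gives the distribution-free identities (compare [17])

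$$ED_a=|\Sigma|,\qquad EJ=|\Sigma|\,\Sigma^{-1}.$$

Put $\xi_a=\sum_{j\in I_a}(X_j-\mu)$. Observations on which $V_n$ does not depend contribute nothing to the left side of (i), and $I_1,I_2$ contribute equally. That side therefore equals

$$E\{D_1D_2\chi\,(2\xi_1+\xi_3+Y-\mu)'\Sigma^{-1}v_n(Y)\}.\tag{2.13}$$

Now $I_2$ enters only through $D_2$, so $D_2\Sigma^{-1}$ may be replaced by $J$. Also $\mu$ may be replaced by $Y^*$, which is independent of everything else. This proves (i).

Under normality, $\xi_1$ and $\xi_3$ have mean zero and are independent of $(W,Y)$. Stein's identity [15] gives $E\{(Y-\mu)'\Sigma^{-1}v_n(Y)\}=E\operatorname{div}v_n(Y)$. So (2.13) equals $ET_n$, which proves (ii).

For (iii), let $\Lambda=1+\lambda_{\max}(\Sigma)$. Hadamard's inequality and the bound on sixth moments give

$$ED_a^2\le C|\Sigma|^2,\qquad E(D_1^2|\xi_1|^2)\le C|\Sigma|^2\Lambda,\qquad E\|J\|_{\rm op}^2\le C\Lambda^{2d-2}.\tag{2.14}$$

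We next show that

$$E\chi\ge C^{-1}\Lambda^{-3d},\qquad E(\chi^2\mid X_{j_0})\le C\Lambda^{-6d},\qquad E(\chi^2|\xi_3|^2)\le C\Lambda^{1-6d}.\tag{2.15}$$

The first bound follows from Jensen's inequality. The second is trivial if $\lambda_{\max}\le1$. Otherwise, project the $12d+1$ differences $X_j-X_{j_0}$, $j\ne j_0$, on a leading eigenvector of $\Sigma$ and divide by $\lambda_{\max}^{1/2}$. The resulting vector $\zeta\in\mathbb R^{12d+1}$ has conditional density at most $M^{12d+1}$. Hence $|\zeta|^{-12d}$ has bounded conditional expectation, while $\chi^2\le\lambda_{\max}^{-6d}|\zeta|^{-12d}$. The third bound follows from the second, because

$$|\xi_3|^2\le C\big(|X_{j_0}-\mu|^2+\chi^{-1/(3d)}\big),\qquad E\chi^{2-1/(3d)}\le(E\chi^2)^{1-1/(6d)}.$$

Thus $EW\ge C^{-1}|\Sigma|^2\Lambda^{-3d}$ and $EW^2\le C|\Sigma|^4\Lambda^{-6d}$. As $|\Sigma|^2(1+\|\Sigma^{-1}\|_{\rm op})\le2\Lambda^{2d}$, we get

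$$(1+\|\Sigma^{-1}\|_{\rm op})\,EW^2\le C\,EW.\tag{2.16}$$

Since $u_{n+1}\le Cu_n$, $|v_n(y)|\le C|y|u_n(y)$ and $|y|^2u(y)\le1$, we also have

$$(u_n-u_{n+1})^2\le C2^{-dn}u_n,\qquad|v_n|^2\le C2^{(2-d)n}u_n.\tag{2.17}$$

The bounds for $T_n$ and $V_n$ follow from (2.16), (2.17) and the independence of $W$ and $Y$.

It remains to bound $T_n^*$. The ratio $u_n(Y)/u_n(\mu)$ and its reciprocal are both at most $\{2(1+|Y-\mu|^2)\}^{(d+1)/2}$. The moment bound and Jensen's inequality then give

$$E\{(\Lambda+|Y-\mu|^2)u_n(Y)\}\le C\Lambda^{(d+3)/2}u_n(\mu)\le C\Lambda^{d+2}Eu_n(Y).$$

Write $Z=2\xi_1+\xi_3+(Y-\mu)-(16d+3)(Y^*-\mu)$ and use (2.14), (2.15) and (2.17). We find

$$E(T_n^*)^2\le C2^{(2-d)n}|\Sigma|^2\Lambda^{-6d}\Lambda^{2d-2}\Lambda^{d+2}Eu_n(Y)\le C2^{(2-d)n}\,EW\,Eu_n(Y).$$

The last product of expectations is $\omega_n$. ∎

**THEOREM 2.2.** *Let $\kappa\ge2b+3$ and $N_i\ge16p_i+4$ for all $i$. For each $M$ there is $t_0>0$ such that, for $0<t<t_0$, the estimator $\bar X-tg$, with $g$ given by (2.18) and (2.21), has risk less than $p$ at every $P\in\mathcal P_b(\mathcal M_M)$.*

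*Proof.* Since $\kappa\le2k+1$, we have $k\ge b+1$. Let $n=(n_1,\dots,n_k)$ range over vectors of nonnegative integers, and put $|n|=\max_in_i$. Let $B=B(n)$ be the set of indices of the $b+1$ smallest $n_i$, with ties broken by index.

Write $V_i,T_i,T_i^*$ for the statistics of Lemma 2.3, computed from sample $i$ at level $n_i$. Put $\Omega_n=\prod_i\omega_{i,n_i}$. Define $g_i^n=0$ for $i\notin B$, and

$$g_i^n=V_i\prod_{j\in B,\ j<i}(T_j-T_j^*)\prod_{j\in B,\ j>i}T_j\prod_{j\notin B}T_j\qquad(i\in B).\tag{2.18}$$

By independence and Lemma 2.3(i), the sum defining $\langle\bar X-\mu,g^n\rangle$ telescopes to

$$\Big\{\prod_{j\in B}ET_j-\prod_{j\in B}(ET_j-ET_j^*)\Big\}\prod_{j\notin B}ET_j.$$

At least one of the $b+1$ populations in $B$ is normal, so the second product vanishes by Lemma 2.3(ii). Hence, whichever populations are non-normal,

$$\langle\bar X-\mu,g^n\rangle=\prod_{i=1}^k(\omega_{i,n_i}-\omega_{i,n_i+1}).\tag{2.19}$$

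Lemma 2.3(iii) gives $\|g^n\|^2\le C2^{-\Delta(n)}\Omega_n$, with $C$ independent of $n$ and $P$. Here, with $A_s=\{i:n_i\ge s\}$,

$$\Delta(n)=\sum_ip_in_i-2\sum_{i\in B}n_i=\sum_{s=1}^{|n|}\Big\{\sum_{i\in A_s}p_i-2|A_s\cap B|\Big\}.$$

Each term in braces is at least $1$. This is clear if $A_s$ does not meet $B$. If it does, then $A_s$ contains the complement of $B$, so $|A_s\cap B|=b+1-(k-|A_s|)$. By (1.3) the term is then at least $\kappa-2b-2\ge1$. Putting $\gamma_n=2^{-|n|/2}$, we conclude that

$$\|g^n\|\le C\gamma_n\Omega_n^{1/2}.\tag{2.20}$$

Note that $\sum_n\gamma_n<\infty$. With $m\le n$ understood coordinatewise, define

$$g=\sum_n\Gamma_ng^n,\qquad\Gamma_n=\sum_{m\le n}\gamma_m\le C.\tag{2.21}$$

At each sample point, $V_i$, $T_i$ and $T_i^*$ are $O(2^{-p_in_i})$, so the series converges absolutely. Since $\omega_{i,n_i}\le2^{-p_in_i}EW_i$, it also converges in norm by (2.20), and the series below converge absolutely.

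Let $\Omega=\sum_m\gamma_m\Omega_m$, which is positive. By (2.19),

$$\langle\bar X-\mu,g\rangle=\sum_m\gamma_m\sum_{n\ge m}\prod_i(\omega_{i,n_i}-\omega_{i,n_i+1})=\Omega.$$

By (2.20) and the Cauchy–Schwarz inequality,

$$\|g\|^2\le C\Big(\sum_n\gamma_n\Omega_n^{1/2}\Big)^2\le C_0\,\Omega,$$

where $C_0$ does not depend on $P$. So (2.1) gives

$$p-R(P,\bar X-tg)\ge(2t-C_0t^2)\,\Omega,$$

which is positive for $0<t<2/C_0$. ∎

*Remark 2.2.* The estimator neither tests for normality nor tries to identify the non-normal populations. It uses only the fact that every set of $b+1$ populations contains a normal one. The function $g$ does not depend on $M$; only the permissible size of $t$ does.

The last theorem shows that a departure from the form (1.2) is necessary.

**THEOREM 2.3.** *Let $N_i>p_i$ for all $i$. Let $\phi$ be bounded, nonnegative, nondecreasing in each argument and not identically zero. For every $\epsilon>0$ there is $P\in\mathcal P_1(\mathcal L_\epsilon)$ with $R(P,\hat\mu_\phi)>p$.*

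*Proof.* For small $s>0$, the variance $\sigma_s^2(t)$ of the law (2.5) is less than $1$ at $t=0$ and tends to $1$ as $t\to-\infty$. Its derivative in $t$ is the third central moment, which is therefore negative for some $t$. Standardize such a law, and call its third moment $m_3<0$.

Let population 1 have mean $\theta e_1$, where $e_1$ is the first unit vector, and independent errors. The first error has this standardized law, and the others are $N(0,1)$. Let the remaining populations be standard normal. Write $\bar X_1=\theta e_1+\bar\varepsilon$ and $g=\bar X-\hat\mu_\phi$, and let $\theta\to\infty$ with the errors held fixed.

The pointwise saving in loss is at most the loss of $\bar X$. So the event $|\bar\varepsilon|>\theta/2$ contributes at most $C\theta^{-2}$ to $p-R$. On its complement, $F_1\ge\theta^2/(4\operatorname{tr}S_1)$. Hence, on that complement,

$$\theta|g_1|\le C\operatorname{tr}S_1,\qquad\theta|g_i|\le C|\bar X_i|\operatorname{tr}S_1/\theta\quad(i>1).$$

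Moreover $N_1\theta g_1\to\phi_\infty e_1/(e_1'S_1^{-1}e_1)$, where $\phi_\infty=\phi(\infty,F_2,\dots,F_k)$. The variable $\phi_\infty$ is independent of the first sample and has positive expectation. Dropping the quadratic term in $g$ and using dominated convergence, we get

$$\limsup_{\theta\to\infty}\theta\{p-R(P,\hat\mu_\phi)\}\le2\,E\phi_\infty\;E\Big(\frac{e_1'\bar\varepsilon}{e_1'S_1^{-1}e_1}\Big).$$

Now $1/(e_1'S_1^{-1}e_1)$ is the residual sum of squares from regressing the first coordinate on the other $p_1-1$, which are normal and independent of it. Given the first coordinates, its mean is $(N_1-p_1)\,e_1'S_1e_1/(N_1-1)$. Also $E(e_1'\bar\varepsilon\cdot e_1'S_1e_1)=(N_1-1)m_3/N_1$. The right side above is therefore

$$2\,E\phi_\infty\,(N_1-p_1)\,m_3/N_1<0.\qquad∎$$

*Remark 2.3.* Theorem 2.2 is an existence result. We do not claim that the saving in risk is large, or that $16p_i+4$ is the smallest sample size that suffices. Its proof uses the moment and density bounds defining $\mathcal M_M$, so for unrestricted contaminating densities we have proved only the admissibility half. The second loss of [10], with fixed weight matrices in place of $\Sigma_i^{-1}$, is not treated here.
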